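# Sharp Bounds on the Age of Information Gain from Feedback in IoT Systems with Independent Erasures

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much ACK/NACK feedback can reduce the average age of information (AoI) when Internet of Things (IoT) devices share channels with independent erasures. Each device stores its freshest packet, and policies observe past arrivals. A transmission either takes one slot, or takes an exponential time and may be interrupted. For any numbers of devices and channels and for arbitrary arrivals, every feedback policy is shown to have a feedback-free counterpart with the same expected channel use and at most $(e+1)/(e-1)\approx2.164$ times the average AoI at every device. This constant is the best possible. Then, the mean-field regime is studied, with identical devices, exponential transmission times, and independent stationary arrivals for which the stored packet has finite mean age. There, distributed carrier sense multiple access (CSMA) with zero backoff approaches the centralized optimum, both with and without feedback. For each success probability $p$, the largest gain from feedback in this regime is found exactly. For Poisson arrivals it is $2-p$: this bound holds at every arrival rate, service rate and device density, and it is approached as the density grows.

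**Index Terms:** Internet of things, age of information, feedback, adaptivity gap, mean field, CSMA.

## I. Introduction

Real-time IoT applications need fresh information from many devices, and the age of information (AoI) is the standard measure of this freshness [1]. Over a noisy channel, acknowledgments tell a device when to retransmit and when to stop. They also require a return link and listening energy. A designer therefore needs to know how much freshness is lost without them.

Zhou and Saad [2] raised the question of the AoI achievable with and without feedback in dense CSMA systems with random packet arrivals. They derived mean-field formulas for one feedback-free policy, (I), and two feedback policies, (W) and (S). Measuring the value of feedback requires comparing the *best* policies of the two kinds. This is difficult because both control problems couple all the devices and their arrival histories.

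Earlier work on this comparison falls into two groups. The first lets a device generate a packet whenever it transmits. For one energy harvesting source, Feng and Yang [3] found the optimal ages $(2-p)/(2p)$ without feedback and $1/(2p)$ with it, where $p$ is the success probability. Zhu et al. gave feedback-free lower bounds for multi-source scheduling [4] and random access [5]. Munari and Badia [6] compared the two optima numerically over a finite horizon.

The second group allows exogenous arrivals and compares simple randomized policies with lower bounds. Kadota and Modiano [7] obtained a factor of 4 for Bernoulli arrivals. Zhao and Kadota [8] treated renewal arrivals. Their factor is 3 for periodic arrivals and 4 for Bernoulli arrivals, and it grows without bound with the variability of the interarrival times. These policies need no acknowledgments, so the factors also bound the gain from feedback. Saurav and Vaze [9] proved a variance-dependent guarantee of the same kind for general transmission times. To our knowledge, the gain from feedback under exogenous arrivals has not been determined, nor bounded by a constant for all arrival processes.

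Our main contribution is to determine the worst-case gain in three settings. All three assume independent erasures, storage of the freshest packet, and policies that observe past arrivals.

- **Finite systems.** For slotted or interruptible exponential transmissions and arbitrary arrivals, the gain is at most $(e+1)/(e-1)$, for all devices simultaneously and over every horizon. The constant is sharp even with one channel (Theorem 1).
- **Dense systems.** Take identical devices with interruptible exponential transmissions and independent stationary arrivals, where the stored packet has finite mean age. In the mean-field limit, zero-backoff CSMA approaches both optima (Theorem 2), and the largest gain is an explicit constant $\kappa(p)$ (Theorem 3).
- **Dense systems with Poisson arrivals.** For the traffic model of [2], the largest gain in this limit is exactly $2-p$ (Theorem 4). Thus the ratio found in [3] for instantaneous updates generated at will remains a bound at all arrival and service rates.

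Several of our tools are known. Sampling independently from the marginals of an adaptive policy is standard in adaptivity-gap proofs [10], and systematic sampling goes back to [11]. Theorem 2 combines Whittle's relaxation [12] with virtual local processes in the manner of [13]. Scheduling by the conditional mean age appears in [8]. The main new steps are an inequality that needs no statistics of the arrivals (Lemma 1), and a potential for the feedback-free system built from rescaled copies of the feedback potential (Lemma 4).

Section II describes the model. Sections III and IV treat finite and dense systems. Section V evaluates the bounds, and Section VI concludes. The longer proofs are in the Appendix.

## II. System Model

There are $N$ devices, each with its own receiver, and $M$ orthogonal channels. Each device keeps its freshest packet and may send it repeatedly.

### A. Arrivals, Service and Erasures

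Device $n$ has a set of *arrival times* and a set of service *ticks*, both locally finite random subsets of $(0,\infty)$. All these sets together form the *environment* $\mathcal E$. Each tick of device $n$ carries a *mark*, equal to 1 with probability $p_n\in(0,1]$ and to 0 otherwise. Marks are independent of each other and of $\mathcal E$.

A device that is in service at one of its ticks completes a transmission of the freshest packet that arrived strictly earlier. The transmission succeeds if the mark is 1. There are two main cases.

- In the *slotted model*, the ticks are the positive integers.
- In the *exponential model*, the ticks are independent Poisson processes of rate $\mu$, independent of the arrivals. This is the service model of [2] with preemption in service.

When all $p_n$ equal $p$, we write $q=1-p$ and $\nu=\mu p$. We use $0^0=1$.

### B. Policies

A policy specifies service indicators $u_n(t)\in\{0,1\}$ with $\sum_nu_n(t)\le M$ and finitely many switches in bounded intervals. Under a *feedback policy*, $u(t)$ is a measurable function of $t$, an independent random seed, and the arrivals, ticks and marks strictly before $t$. A *feedback-free policy* does not use the marks.

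Ticks and marks that occur outside service have no physical meaning. In both models a device can generate them privately, so revealing them gives no advantage.

In the exponential model, a policy may interrupt a transmission. The policies of [2] do not use this freedom, but their preemptive versions belong to our class for every backoff rate.

### C. Average AoI Metric

Let $\Delta_n(t)$ be $t$ minus the latest timestamp received from device $n$. Each device and receiver initially holds a packet with timestamp 0. The average AoI is
$$\bar\Delta=\limsup_{T\to\infty}\frac1{NT}\sum_{n=1}^N\mathbb E\int_0^T\Delta_n(t)\,dt .$$
Its infima over feedback and feedback-free policies are $\bar\Delta^N_{\rm fb}\le\bar\Delta^N_{\rm nf}$. The *gain from feedback* is $\bar\Delta^N_{\rm nf}/\bar\Delta^N_{\rm fb}$.

## III. Average AoI Analysis

### A. Preliminaries

Fix a device and omit its index. Let $\alpha(s)$ be its first arrival time after $s$, or $\infty$ if there is none. The timestamp received by time $t$ exceeds $s$ exactly when a success occurs in the *window* $(\alpha(s),t]$. Hence
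$$\Delta(t)=\int_0^t\mathbf 1\{\text{no success in }(\alpha(s),t]\}\,ds. \tag{1}$$

Feedback can reduce the failure probability of a single window by an arbitrarily large factor. The next lemma controls the integral over all windows. Double integrals are over $0\le s\le t\le T$.

**Lemma 1.** *Let $H:[0,T]\to[0,\infty)$ be nondecreasing, and put*
$$m(s,t)=\big(H(t)-H(\min\{\alpha(s),T\})\big)^+ .$$
*If $\varphi:[0,\infty)\to[0,1]$ is convex and $\varphi(0)=1$, then*
$$\iint\varphi(m)\le\Big(1+2\sum_{k\ge1}\varphi(k)\Big)\iint(1-m)^+. \tag{2}$$

*Proof.* First let $H$ be integer-valued. Let $X_i$ and $Y_i$ be the lengths of the intervals $\{s:H(\min\{\alpha(s),T\})=i\}$ and $\{t:H(t)=i\}$ in $[0,T]$. Let $\Omega_k$ be the area of $\{m=k\}$.

If $s\le t$ lie in the same interval of either kind, then $m(s,t)=0$. Thus $\sum_iX_i^2\le2\Omega_0$ and $\sum_iY_i^2\le2\Omega_0$. For $k\ge1$, the Cauchy–Schwarz inequality gives
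$$\Omega_k\le\sum_iX_iY_{i+k}\le2\Omega_0 .$$
This proves (2) in the integer case.

In general, apply this case to $\lfloor H+\xi\rfloor$, where $\xi$ is uniform on $[0,1)$. The resulting $m_\xi$ lies in $\{\lfloor m\rfloor,\lceil m\rceil\}$ and has mean $m$. So $\Pr[m_\xi=0]=(1-m)^+$, and $\varphi(m)\le\mathbb E\varphi(m_\xi)$ by convexity. Averaging over $\xi$ gives (2). ∎

Let $Q$ be the piecewise linear interpolation of $k\mapsto q^k$:
$$Q(x)=q^{\lfloor x\rfloor}\big(1-p(x-\lfloor x\rfloor)\big).$$
It is convex and nonincreasing. Define
$$\kappa(p)=1+2\sum_{k\ge1}Q(k/p),\qquad \kappa^*=1+2\sum_{k\ge1}e^{-k}=\frac{e+1}{e-1}. \tag{3}$$
Since $q^{\lceil k/p\rceil}\le Q(k/p)\le e^{-k}$, we have $\kappa(p)\le\kappa^*$, and $\kappa(p)\to\kappa^*$ as $p\to0$.

**Lemma 2.** *Let every device have success probability $p$ and periodic arrivals with period $\tau$, starting at a possibly random time in $(0,\tau]$. Suppose that a feedback-free policy completes at most $NbT/\tau$ transmissions in expectation during $[0,T]$, for every $T$. Then*
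$$\bar\Delta\ge\tau\Big(\frac12+\sum_{k\ge1}Q(kb)\Big).$$

*Proof.* For a given device, let $\beta(t)$ be the latest arrival time up to $t$. Let $J_k(t)$ count its completed transmissions in $(\beta(t)-(k-1)\tau,\ \beta(t)+\tau]$. These counts are independent of the marks. So for $t\ge(K+1)\tau$, (1) gives
$$\mathbb E\Delta(t)\ge\mathbb E[t-\beta(t)]+\tau\sum_{k=1}^K\mathbb E\,Q(J_k(t)).$$
Each transmission is counted in $J_k(t)$ for a set of times of length at most $k\tau$. For $t\le T$, only transmissions up to $T+\tau$ are counted. Hence the long-run average of $\mathbb EJ_k(t)$ over time and devices is at most $kb$. Apply Jensen's inequality and let $K\to\infty$. ∎

### B. Characterization of the Gain from Feedback

Given a feedback policy, define a feedback-free *resampling policy*, called policy (R), as follows. Let $t_1<t_2<\cdots$ be the distinct tick times of all devices, and let $t_0=0$. During $(t_{k-1},t_k]$, policy (R) takes the action that the feedback policy would take with the true environment and the $k$-th of a sequence of independent simulated copies of all marks. The same seed of the feedback policy is used for every $k$.

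**Theorem 1.**

*(i) For any $N$, $M$, $p_1,\dots,p_N$ and any law of $\mathcal E$, let $u$ be a feedback policy and $u'$ its policy (R). For all $n$, $t$ and $T$,*
$$\mathbb E[u_n'(t)\mid\mathcal E]=\mathbb E[u_n(t)\mid\mathcal E],\qquad
\mathbb E\Big[\int_0^T\Delta'_n\,\Big|\,\mathcal E\Big]\le\frac{e+1}{e-1}\,\mathbb E\Big[\int_0^T\Delta_n\,\Big|\,\mathcal E\Big].$$
*In particular, $\bar\Delta^N_{\rm nf}\le\kappa^*\bar\Delta^N_{\rm fb}$.*

*(ii) In both the slotted and the exponential model, the gain comes arbitrarily close to $\kappa^*$ in systems with one channel, deterministic periodic arrivals and a common success probability.*

*Proof.* See Appendix A. ∎

The arrivals in (i) may be nonstationary and correlated across devices. Because the bound holds device by device, it also holds for every weighted sum of ages. Policy (R) only takes actions of the original policy, so it respects any additional restriction on which devices may transmit together.

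Policy (R) uses the same arrival information as the policy it imitates. Unlike the policies of [7], [8], it need not be efficient to compute.

## IV. Mean-Field Analysis for Dense IoT

This section uses the following assumption.

**Assumption (D).** The model is exponential, all $p_n$ equal $p$, and $N=\gamma M$ with $\gamma\ge1$ fixed. The arrival processes are independent copies of a stationary point process, restricted to $(0,\infty)$. In stationarity, the time $A$ since the last arrival has finite mean.

Consider one device on its own. Its policy has *occupancy at most $\rho$* if $\Pr[u(t)=1]\le\rho$ for all $t$. Let $D_{\rm fb}(\rho)$ and $D_{\rm nf}(\rho)$ be the infima of its average AoI under this constraint, with and without feedback.

Both functions are nonincreasing on $(0,\infty)$. They are convex, since policies can be mixed at time 0. They are also finite: for $\rho\le1$, using each tick independently with probability $\rho$ gives average AoI at most $\mathbb EA+1/(\nu\rho)$.

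In *zero-backoff CSMA*, each device decides from its own history when to request a channel. A requesting device takes a free channel at once if there is one. It releases the channel at its next tick, or earlier if its request ends. A released channel goes to a uniformly chosen waiting device. This idealizes the access scheme of [2] by making the backoff and the search for a free channel instantaneous.

**Theorem 2.** *Under (D),*
$$\lim_{N\to\infty}\bar\Delta^N_{\rm fb}=D_{\rm fb}(1/\gamma),\qquad\lim_{N\to\infty}\bar\Delta^N_{\rm nf}=D_{\rm nf}(1/\gamma).$$
*In each case, zero-backoff CSMA with a suitable local request rule comes within any given tolerance of the limit for all large $N$.*

*Proof.* See Appendix B. ∎

The gain from feedback in a dense system is therefore $D_{\rm nf}/D_{\rm fb}$, whether or not there is a central scheduler.

**Theorem 3.** *Under (D), $D_{\rm nf}(\rho)\le\kappa(p)D_{\rm fb}(\rho)$ for all $\rho>0$. For each $p\in(0,1]$, the supremum of $D_{\rm nf}(1/\gamma)/D_{\rm fb}(1/\gamma)$ over $\mu$, $\gamma$ and the arrival law is $\kappa(p)$.*

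*Proof.* See Appendix C. ∎

Periodic arrivals give the worst case in Theorem 3. We now take Poisson arrivals of rate $\lambda$, as in [2], and charge a price $C\ge0$ per unit of time in service. The next lemma supplies a potential for the priced problem with feedback.

**Lemma 3.** *Given $\lambda,\nu>0$ and $C\ge0$, there are a number $\eta=\eta(C)$ and a concave, continuously differentiable function $P$ on $[0,\infty)$ with $P(0)=0$ and $1/\lambda\le P'\le\eta$ such that*
$$P'(x)=\eta-x+\lambda\psi(x), \tag{4}$$
*where*
$$\sigma(a,g)=P(a+g)-P(a)-\frac C\nu,\qquad\psi(x)=\int_0^\infty\nu e^{-(\lambda+\nu)t}\sigma^+(t,x)\,dt .$$

*Proof.* See Appendix D. ∎

The function $\sigma$ is nonincreasing in $a$ and increasing in $g$. It defines a feedback-free *mean-age policy*, called policy (M), with state $(a,g)$:

- Between events, $a$ grows at unit rate and $g$ is constant.
- An arrival changes the state to $(0,a+g)$.
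- A completed transmission changes the state to $(a,qg)$.
- The device is in service exactly when $\sigma(a,g)>0$.

Apart from the effect of the initial state, $a$ is the age of the stored packet and $a+g$ is the conditional mean AoI. The device transmits when the expected improvement $g$ exceeds a threshold, and this threshold is nondecreasing in the age of the packet.

**Lemma 4.** *Consider one device in the exponential model with Poisson arrivals, and fix $C\ge0$.*

*(i) Every feedback policy with occupancy at most $\rho$ satisfies $\bar\Delta+C\rho\ge\eta$.*

*(ii) Started from a suitable random state, policy (M) has a constant service probability $\rho_C$ and satisfies*
$$\bar\Delta+(2-p)C\rho_C\le(2-p)\eta .$$

*Proof.* See Appendix E. ∎

**Theorem 4.** *Under (D) with Poisson arrivals, for all $\lambda,\mu,\rho>0$ and $p\in(0,1]$,*
$$D_{\rm fb}(\rho)=\max_{C\ge0}\{\eta(C)-C\rho\},\qquad D_{\rm nf}(\rho)\le(2-p)\,D_{\rm fb}(\rho). \tag{5}$$
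*For fixed $\lambda,\mu,p$ and $\gamma\to\infty$,*
$$D_{\rm fb}(1/\gamma)=\frac{\gamma}{2\mu p}+O(1),\qquad D_{\rm nf}(1/\gamma)=\frac{(2-p)\gamma}{2\mu p}+O(1). \tag{6}$$
*Hence the factor $2-p$ is sharp for every $\lambda$, $\mu$ and $p$.*

*Proof.* See Appendix F. ∎

## V. Numerical Results and Analysis

The table gives the largest gain in dense systems, computed from (3) and Theorem 4. For $p=1/n$ with $n$ an integer, $\kappa(p)=(1+q^n)/(1-q^n)$.

| $p$ | 1 | 0.7 | 0.5 | 0.25 | 0.1 | $\to0$ |
|---|---|---|---|---|---|---|
| Poisson arrivals: $2-p$ | 1 | 1.300 | 1.500 | 1.750 | 1.900 | 2 |
| Stationary arrivals: $\kappa(p)$ | 1 | 1.508 | 1.667 | 1.926 | 2.071 | 2.164 |

At $p=0.7$, the value used in the mean-field experiments of [2], removing feedback raises the optimal mean-field AoI under Poisson arrivals by at most 30%. With periodic arrivals the increase can exceed 50%.

We can also compare the policies of [2] with these limits. Let $x_S^*<1/\gamma$ be the mean-field fraction of devices in service under one of them. Each of the six formulas in [2, Theorem 1] consists of the term $1/(\mu px_S^*)$, further positive terms, and one subtracted term that is at most $1/\lambda+1/(\mu p)$. Each formula is therefore at least
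$$\frac{\gamma}{\mu p}-\frac1\lambda-\frac1{\mu p},$$
for every backoff rate. By (6), this is asymptotically twice the feedback optimum as $\gamma\to\infty$. In that limit, the formulas for the feedback policies (W) and (S) exceed even the *feedback-free* optimum, by a factor of at least $2/(2-p)$.

## VI. Conclusion

We have determined the worst-case gain from ACK/NACK feedback over channels with independent erasures, for slotted or interruptible exponential transmissions. Over all finite systems it is $(e+1)/(e-1)$. In the mean-field limit under Assumption (D), it is $\kappa(p)$ for general stationary arrivals and $2-p$ for Poisson arrivals. It remains open whether these two bounds hold for every finite $N$. Other open problems are the optimum at a fixed backoff rate and the gain for general uninterruptible transmission times.

## Appendix

### A. Proof of Theorem 1

*1) Upper bound.* Let $\mathcal G$ be generated by $\mathcal E$ and the seed of the feedback policy. Fix a device, omit its index, and put
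$$\bar u(t)=\mathbb E[u(t)\mid\mathcal G],\qquad H(t)=p\sum_{\text{ticks }r\le t}\bar u(r).$$
Given $\mathcal G$, the mark at a tick $r$ is independent of $u(r)$. So $m(s,t)$ in Lemma 1 is the conditional mean number of successes in $(\alpha(s),t]$. Markov's inequality and (1) give
$$\mathbb E\Big[\int_0^T\Delta\,\Big|\,\mathcal G\Big]\ge\iint(1-m)^+. \tag{7}$$

Policy (R) is causal, uses at most $M$ channels, and has $\mathbb E[u'(t)\mid\mathcal G]=\bar u(t)$. Given $\mathcal G$, its decisions at distinct ticks are independent of each other and of the true marks. The conditional probability of no success in a window is thus
$$\prod_{\text{ticks }r\in(\alpha(s),t]}\big(1-p\bar u(r)\big)\le e^{-m(s,t)} .$$
Apply (1), Lemma 1 with $\varphi(x)=e^{-x}$, and (7). Averaging over the seed proves (i).

*2) Sharpness.* Take $M=1$, and take $\mu=1$ in the exponential model. Fix $p$ and $\varepsilon>0$. Divide $N=KG$ devices into $K$ groups of size $G$, and let $L=\lceil(1+\varepsilon)G/p\rceil$. The devices of group $i\in\{1,\dots,K\}$ receive packets at times $iL+jKL$, $j\ge0$.

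With feedback, use the frame of length $L$ after each arrival of a group to serve its devices in turn, each until it succeeds. The number of successes available in a frame is binomial or Poisson with mean $pL\ge(1+\varepsilon)G$. So a frame fails to serve the whole group with a probability $\delta$ that tends to 0 as $G\to\infty$, independently of other frames.

The age of a device is at most the time since its last frame ended, plus $L$, plus $KL$ times the length of its current run of failed frames. Therefore
$$\bar\Delta^N_{\rm fb}\le KL\Big(\frac12+\frac1K+\frac{\delta}{1-\delta}\Big).$$

Every policy completes at most $T$ transmissions in expectation by time $T$. Lemma 2 with $\tau=KL$ and $b=L/G$ gives
$$\bar\Delta^N_{\rm nf}\ge KL\Big(\frac12+\sum_{k\ge1}Q(kL/G)\Big).$$
The ratio of these bounds tends to $\kappa(p)$ when $G,K\to\infty$ and then $\varepsilon\to0$. Letting $p\to0$ proves (ii). ∎

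### B. Proof of Theorem 2

The argument is the same with and without feedback. Put $\rho=1/\gamma$.

*1) Lower bound.* Given an $N$-device policy, a single device can choose a uniform index and simulate the other $N-1$ devices from its seed. This gives a single-device policy of the same kind, with the same average AoI and occupancy at most $M/N=\rho$.

*2) Request rule.* Let $v$ be a single-device policy with occupancy at most $\rho$, and fix $\varepsilon\in(0,1/2)$. Each device runs an independent copy of $v$ on its own arrivals, ticks and, if allowed, marks. At time 0 and after each of its ticks, it independently draws one of three modes:

- with probability $1-2\varepsilon$, it requests a channel whenever $v(t)=1$;
- with probability $\varepsilon\rho$, it requests continuously;
- otherwise, it makes no request.

Requests do not depend on the channel allocation and are independent across devices. At any time, each has probability at most $(1-\varepsilon)\rho$.

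Fix a device. Let $\Delta^v$ be its age under $v$, let $\Delta^{\rm req}$ be its age if all requests were granted, and let $\Delta$ be its age under CSMA.

Condition on everything except the modes, and let $H$ count the successes of $v$. Each of these successes falls in the first mode independently with probability $1-2\varepsilon$. Lemma 1 with $\varphi(x)=(2\varepsilon)^x$ gives
$$\mathbb E\int_0^T\Delta^{\rm req}\le\frac{1+2\varepsilon}{1-2\varepsilon}\,\mathbb E\int_0^T\Delta^v. \tag{8}$$

*3) Blocking.* A request is refused only if at least $M$ other devices are requesting. Their number has mean at most $(1-\varepsilon)M$ and variance at most $M$. So this event has probability at most $1/(\varepsilon^2M)$ at any given time.

The other requests are independent of the ticks of our device. Hence the expected number of its ticks in $(t-K,t]$ at which it is refused is at most $\mu K/(\varepsilon^2M)$. If there are none, then $\min\{\Delta(t),K\}=\min\{\Delta^{\rm req}(t),K\}$. Thus
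$$\mathbb E\Delta(t)\le\mathbb E\Delta^{\rm req}(t)+\frac{\mu K^2}{\varepsilon^2M}+\mathbb E(\Delta(t)-K)^+. \tag{9}$$

*4) Uniform tail bound.* While the device waits in the second mode, all $M$ channels are busy. Ticks release them at total rate $M\mu$, and the device wins each released channel with probability at least $1/N$. Its access intensity is therefore at least $\mu/\gamma$, and it enters service before its own next tick with probability at least $1/(1+\gamma)$.

So each tick is a success with conditional probability at least $b=\varepsilon\rho p/(1+\gamma)$, given the history before its mode was drawn. Consider an interval of length $x$ and put $k=\lfloor\mu x/2\rfloor$. Using the second through $(k+1)$-th ticks after the interval begins, the probability that it contains no success is at most
$$\zeta(x)=\Pr[\mathrm{Poisson}(\mu x)\le k]+(1-b)^k .$$

If $\Delta(t)>2x$, then there is no arrival in $(t-2x,t-x]$ or no success in $(t-x,t]$. Hence
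$$\Pr[\Delta(t)>2x]\le\Pr[A\ge x]+\zeta(x).$$
The right side is integrable in $x$ and does not depend on $t$ or $N$. So the last term in (9) tends to 0 uniformly as $K\to\infty$.

Combine (8) and (9). Let $N\to\infty$, then $K\to\infty$, then $\varepsilon\to0$, and take the infimum over $v$. ∎

### C. Proof of Theorem 3

*1) Upper bound.* Take a single-device feedback policy, and define $\mathcal G$, $\bar u$ and $H$ as in Appendix A. The value $\bar u(t)$ is a finite average over the possible earlier marks. It is therefore a function of the seed and the environment before $t$, and it has finitely many jumps in bounded intervals.

With an independent uniform $\xi\in[0,1)$, set
$$u'(t)=\big\lfloor\xi+H(t-)/p+\bar u(t)\big\rfloor-\big\lfloor\xi+H(t-)/p\big\rfloor .$$
This is a feedback-free policy with $\mathbb E[u'(t)\mid\mathcal G]=\bar u(t)$, so the occupancy is unchanged.

By telescoping, it completes $\lfloor\xi+H(t)/p\rfloor$ transmissions by time $t$. The number in a window is thus $\lfloor m/p\rfloor$ or $\lceil m/p\rceil$, with conditional mean $m/p$. Given $\mathcal G$, they all fail with probability $Q(m/p)$. Now apply (1), Lemma 1 with $\varphi(x)=Q(x/p)$, and (7).

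*2) Sharpness.* Take arrivals of period 1 with a uniform phase, an integer $\gamma$, and $\mu=\gamma/p$. With feedback, serve each new packet until it succeeds or is replaced. The occupancy is at most $\int_0^1e^{-\gamma a}\,da\le1/\gamma$. The age is the same as under continuous service, so
$$D_{\rm fb}(1/\gamma)\le\frac12+\frac1\gamma .$$
Any policy with occupancy at most $1/\gamma$ completes transmissions at expected rate at most $1/p$. Lemma 2 gives $D_{\rm nf}(1/\gamma)\ge\kappa(p)/2$. Let $\gamma\to\infty$. ∎

### D. Proof of Lemma 3

Let $\mathcal V$ be the set of concave nondecreasing functions on $(0,\infty)$ with $0\le V(x)\le(x+C)/\nu$. It is convex. It is compact in $L^1(e^{-\lambda x}dx)$ by Helly's selection theorem and dominated convergence. For $V\in\mathcal V$, put
$$G_V(x,r)=x+\lambda\big(V(x+r)-V(r)\big),$$
$$(\mathcal TV)(x)=\inf_{\tau\in[0,\infty]}\int_0^\infty e^{-\lambda r-\nu\min\{r,\tau\}}\big[G_V(x,r)+C\mathbf 1\{r<\tau\}\big]\,dr. \tag{10}$$

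The function $\mathcal TV$ is nonnegative, concave and nondecreasing, as an infimum of such functions. Since $V$ is subadditive, the choice $\tau=\infty$ gives
$$(\mathcal TV)(x)\le\frac{x+\lambda V(x)+C}{\lambda+\nu}\le\frac{x+C}{\nu}.$$
So $\mathcal T$ maps $\mathcal V$ into itself. Also,
$$|\mathcal TV-\mathcal T\tilde V|(x)\le\lambda(e^{\lambda x}+1)\|V-\tilde V\|,$$
so $\mathcal T$ is continuous by dominated convergence. Schauder's theorem gives a fixed point $V$.

Define $P(x)=\int_0^\infty e^{-\lambda r}G_V(x,r)\,dr$. Then $P$ is continuous and concave, $P(0)=0$, and $P(x)-x/\lambda$ is nondecreasing. Moreover,
$$P(t+x)-P(t)=\int_0^\infty e^{-\lambda r}G_V(x,t+r)\,dr .$$
By Fubini's theorem, the integral in (10) equals
$$P(x)-\int_0^\tau\nu e^{-(\lambda+\nu)t}\sigma(t,x)\,dt .$$
Since $\sigma$ is nonincreasing in $t$, the best $\tau$ collects exactly its positive part. Hence $V=P-\psi$.

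Put $\bar V=\lambda\int_0^\infty e^{-\lambda r}V(r)\,dr$, so that
$$P(x)=\frac x\lambda+\lambda e^{\lambda x}\int_x^\infty e^{-\lambda r}V(r)\,dr-\bar V .$$
Differentiating gives (4) for $x>0$, with $\eta=1/\lambda+\lambda\bar V$. The function $\psi$ is continuous and satisfies $0\le\psi\le P$. So (4) extends to $x=0$ with $P'(0)=\eta$, and concavity gives $P'\le\eta$. ∎

### E. Proof of Lemma 4

Write $c=C/\nu$.

*1) Lower bound with feedback.* In this step, let $a$ be the age of the stored packet and let $g=\Delta-a$. Arrivals send $(a,g)$ to $(0,a+g)$ at rate $\lambda$. Successes send it to $(a,0)$ at rate $\nu u$. Define
$$\hat\psi(a,g)=\int_0^\infty\nu e^{-(\lambda+\nu)t}\sigma^+(a+t,g)\,dt,\qquad h(a,g)=P(a+g)-\hat\psi(a,g).$$
Then $\hat\psi(0,g)=\psi(g)$, $\hat\psi(a,0)=0$, $0\le\hat\psi\le\sigma^+$, and
$$\partial_a\hat\psi=(\lambda+\nu)\hat\psi-\nu\sigma^+ .$$
Let $\mathcal L_u$ be the generator under action $u$. Using (4),
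$$\mathcal L_uh+(a+g)+Cu-\eta=\nu(\sigma^+-\hat\psi)-u\nu(\sigma-\hat\psi).$$
The right side is nonnegative for both $u=0$ and $u=1$. Since $0\le h\le\eta\Delta$ and $\Delta(t)\le t$, Dynkin's formula gives
$$\eta\,\mathbb E\Delta(T)+\int_0^T\mathbb E\Delta(t)\,dt+C\rho T\ge\eta T .$$
If $\bar\Delta<\infty$, then $\mathbb E\Delta(T)/T\to0$ along some sequence $T\to\infty$. Dividing by $T$ proves (i).

*2) One interarrival period under policy (M).* Start just after an arrival, in state $(0,x)$. Let $Z\sim\mathrm{Exp}(\lambda)$ be the time to the next arrival, and let $T_0<T_1<\cdots$ be the tick times.

By the monotonicity of $\sigma$, tick $j$ is used in this period exactly when $T_j<Z$ and $\sigma(T_j,q^jx)>0$. If $J$ ticks are used, the next period starts at $(0,x')$, where
$$x'=Z+q^Jx,\qquad \mathbb EJ=\mu\,\mathbb E\int_0^Zu(t)\,dt .$$
Let $B(t)=a+g$ along the trajectory with no further arrival. This process is independent of $Z$, and $x'=B(Z)$.

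*3) A rearrangement inequality.* Put
$$f(t,y)=e^{-\lambda t}\sigma^+(t,y),\qquad w_{ij}=\mathbb Ef(T_i,q^jx).$$
For $y\ge y'$,
$$f(t,y)-f(t,y')=e^{-\lambda t}\int_{y'}^y\mathbf 1\{\sigma(t,z)>0\}\,P'(t+z)\,dz .$$
Each factor is nonnegative and nonincreasing in $t$. For $i<j$ we have $T_i<T_j$ and $q^ix\ge q^jx$, so
$$w_{ij}+w_{ji}\le w_{ii}+w_{jj}.$$

Mixing the laws of $T_i$ with weights $pq^i$ gives the $\mathrm{Exp}(\nu)$ law. Hence $\psi(q^jx)=\sum_ipq^iw_{ij}$. Symmetrizing in $i$ and $j$ gives
$$\sum_{j\ge0}q^j\psi(q^jx)=\sum_{i,j\ge0}pq^{i+j}w_{ij}\le\sum_{j\ge0}q^jw_{jj}\le\sum_{j\ge0}w_{jj}. \tag{11}$$

*4) The potential.* Define
$$\Phi(y)=(1-q^2)\sum_{j\ge0}P(q^jy),\qquad\Psi(y)=(1-q^2)\sum_{j\ge0}q^j\psi(q^jy).$$
Then $0\le\Psi(y)\le\Phi(y)\le(1+q)\eta y$. Since $P'$ is bounded, we may differentiate term by term, and (4) gives
$$\Phi'(y)=(1+q)\eta-y+\lambda\Psi(y). \tag{12}$$

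A completed transmission in state $(a,g)$ lowers $\Phi(a+g)$ by
$$\begin{aligned}
\Phi(a+g)-\Phi(a+qg)&=(1-q^2)\sum_{i\ge0}\big[P(q^ia+q^ig)-P(q^ia+q^{i+1}g)\big]\\
&\ge(1-q^2)\sum_{i\ge0}\big[P(a+q^ig)-P(a+q^{i+1}g)\big]\\
&=(1-q^2)\big(\sigma(a,g)+c\big),
\end{aligned}$$
where the inequality uses the concavity of $P$.

Sum over the used ticks, noting that $\Pr[Z>T_j\mid T_j]=e^{-\lambda T_j}$. By (11) and the identity $(1-q^2)c\mu=(1+q)C$, the expected total decrease in the period is at least
$$(1-q^2)\Big(\sum_jw_{jj}+c\,\mathbb EJ\Big)\ge\Psi(x)+(1+q)C\,\mathbb E\int_0^Zu(t)\,dt. \tag{13}$$

Since $Z$ is exponential and independent of $B$,
$$\mathbb E\int_0^Z\lambda\Psi(B(t))\,dt=\mathbb E\Psi(x').$$
Integrate (12) over the period and subtract the decreases in (13). With $W=\Phi-\Psi$, this gives
$$\mathbb EW(x')-W(x)\le\mathbb E\int_0^Z\big[(1+q)\eta-B(t)-(1+q)Cu(t)\big]\,dt. \tag{14}$$

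*5) Stationarity.* We use the following form of Harris' theorem [14]. Suppose a Markov chain on $[0,\infty)$ satisfies $\mathbb E[x'\mid x]\le\theta x+K$ with $\theta<1$. Suppose also that, for each $R$, its transition laws from $[0,R]$ dominate a common nonzero measure. Then it has an invariant law with finite mean.

If $x>\lambda c$, then $\sigma(t,x)\ge x/\lambda-c>0$ for all $t$, so the first tick is used whenever $T_0<Z$. Therefore, for all $x\ge0$,
$$\mathbb E[x'\mid x]\le\Big(1-\frac{\nu}{\lambda+\mu}\Big)x+\frac1\lambda+\lambda c .$$
On $\{Z<T_0\}$ we have $x'=x+Z$. So for $x\le R$, the law of $x'$ dominates $\lambda e^{-(\lambda+\mu)y}\mathbf 1\{y>R\}\,dy$. Harris' theorem applies.

Under the invariant law, the left side of (14) averages to zero, because $W$ grows at most linearly. The periods then form a stationary sequence with mean length $1/\lambda$. The Palm inversion formula [15] gives a stationary law for the Markov process $(a,g)$, whose expectations are $\lambda$ times the expected integrals over one period. Start policy (M) from this law. Its service probability is a constant $\rho_C$, and (14) gives
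$$\mathbb E[a+g]+(1+q)C\rho_C\le(1+q)\eta .$$

It remains to compare $a+g$ with the true age. Let $\tilde B$ be the conditional mean of $\Delta$ given the environment and the seed, and let $\tilde a$ be the true age of the stored packet. Then $\tilde B$ starts at 0, grows at unit rate, and jumps to $q\tilde B+p\tilde a$ at each completed transmission. The process $a+g$ obeys the same recursion with $a\ge\tilde a$ and a nonnegative initial value. Hence $\tilde B\le a+g$ at all times. Since $1+q=2-p$, this proves (ii). ∎

### F. Proof of Theorem 4

*1) The bound $2-p$.* Let $-C'\le0$ be a subgradient of the convex function $D_{\rm nf}$ at $\rho$, and put $C=C'/(2-p)$. Policy (M) has finite average AoI, so $\rho_C>0$. The subgradient inequality and the two parts of Lemma 4 give
$$D_{\rm nf}(\rho)+C'\rho\le D_{\rm nf}(\rho_C)+C'\rho_C\le(2-p)\eta(C)\le(2-p)\big(D_{\rm fb}(\rho)+C\rho\big).$$
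The terms $C'\rho$ and $(2-p)C\rho$ cancel, which proves the inequality in (5).

*2) The feedback optimum.* Lemma 4(i) gives $D_{\rm fb}(\rho)\ge\eta(C)-C\rho$ for all $C$. A device with feedback can ignore the ticks with mark 0, and so act as an error-free device with service rate $\nu$. Since $\eta$ depends on $\mu$ and $p$ only through $\nu$, Lemma 4(ii) for this device gives
$$D_{\rm fb}(\rho')+C\rho'\le\eta(C)\quad\text{for some }\rho'>0 .$$
Choosing $-C$ to be a subgradient of $D_{\rm fb}$ at $\rho$ proves the equality in (5).

*3) Large density.* The window $(\alpha(s),t]$ contains on average at most $\mu\rho(t-s)$ completed transmissions and $\nu\rho(t-s)$ successes. Use (1), with Markov's inequality in the feedback case and Jensen's inequality in the feedback-free case. This gives
$$D_{\rm fb}(\rho)\ge\int_0^\infty(1-\nu\rho x)^+dx=\frac1{2\nu\rho},\qquad
D_{\rm nf}(\rho)\ge\int_0^\infty Q(\mu\rho x)\,dx=\frac{2-p}{2\nu\rho}.$$

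For an upper bound with feedback, take a lattice of period $\tau=1/(\nu\rho)$ with a uniform phase. Enter service at each lattice point and leave at the next success. The occupancy is at most $1/(\nu\tau)=\rho$.

Looking back from any time, the last tick with mark 1 is at mean distance at most $1/\nu$. The preceding lattice point is at further mean distance at most $\tau/2$, and a success has occurred since that point. Here both distances are truncated at time 0. Success times are independent of the arrivals, so the last delivered packet had mean age at most $1/\lambda$ on delivery. Thus
$$D_{\rm fb}(\rho)\le\frac1{2\nu\rho}+\frac1\nu+\frac1\lambda .$$
Together with (5), these bounds give (6). ∎
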